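# Irreversible Conversion of an Environment under Recursive Utility

Claude

*Autonomous unpublished manuscript*

A planner converts an environment, gradually and irreversibly, to another use. Scheinkman and Zariphopoulou solved this problem for lognormal benefits and additive power utility with risk aversion between 0 and 1. We solve it for scale-invariant recursive utilities that satisfy a regularity and a finiteness condition. Subject to finiteness, this includes Epstein–Zin utility with arbitrary parameters. The log benefits may have bounded Lipschitz coefficients that depend on their difference, which must be a nondegenerate diffusion. The technology must be scale-invariant, monotone in the benefits and single-crossing, but no concavity is required. The value function is determined by a scalar first-order differential equation, and a nondecreasing function of the running maximum of the benefit ratio is an optimal policy. Journal of Economic Literature Classification Numbers: C61, D81, Q30.

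## 1. INTRODUCTION

This paper concerns the conversion problem of Scheinkman and Zariphopoulou [22], a continuous-time version of the example of Arrow and Fisher [1]. A unit of the environment yields $X_t$ if preserved and $Y_t$ if developed, and the developed fraction $\theta_t$ cannot decrease. In the main theorem of [22], $X$ and $Y$ are geometric Brownian motions and the planner maximizes

$$E\int_0^\infty e^{-\beta t}\,\frac{[(1-\theta_t)X_t+\theta_tY_t]^p}{p}\,dt,\qquad 0<p<1,$$

with $\beta$ sufficiently large. That theorem gives the value function and shows that it is optimal to follow an *exercise boundary* in the ratio $Y/X$. Its proof, like that of Kobila [16], solves a linear differential equation.

We show that this structure depends on neither linearity nor concavity. Our main result, Theorem 5.1, allows recursive preferences, benefits whose drifts and volatilities depend on their ratio, and technologies with imperfect substitution or increasing returns. It uses scale invariance, continuous nondegenerate dynamics, and single crossing: once a higher level of development gives the larger flow, it continues to do so as $Y/X$ rises. The precise hypotheses, which include regularity and finiteness conditions, are (H1)–(H4) below.

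Our method replaces the second-order Hamilton-Jacobi-Bellman (HJB) inequality by a first-order equation in $\xi=\log(Y/X)$,

$$u_\xi(\xi,\theta)=\min_{\theta\le\theta'\le1}\Gamma\big(\xi,\theta',u(\xi,\theta)\big).$$

The function $\Gamma$ comes from an ordinary differential equation that involves no control. The main step is to prove that the minimizer increases with $\xi$, even though it depends on the unknown $u$. This minimizer is the exercise boundary. It may have jumps.

Section 4 treats Epstein–Zin utility. With lognormal benefits and additive power utility, the solution is explicit for every $p\ne0$, provided that $X$ and $Y$ have finite expected utility. For lognormal benefits, the technology of [22] and concave Epstein–Zin preferences, we find the threshold for full conversion in closed form. We also determine exactly when it is infinite, a case set aside in [22, Remark 4.5].

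The closest later work is on irreversible investment. For concave additive objectives, Bank [3] and Riedel and Su [21] express the optimal policy through the representation theorem of Bank and El Karoui [4]. Ferrari [11] characterizes the boundary for scalar diffusions, and Ferrari and Salminen [13] do so for Lévy processes. Both assume concavity and a marginal payoff that increases with the shock. In the conversion problem the latter condition fails when risk aversion exceeds one. Ferrari, Li and Riedel [12] allow a concave nonlinear expectation, and obtain an explicit policy in a Cobb–Douglas example. Zhang [25] studies the HJB inequality for recursive objectives. Particular nonconcave additive problems are solved in [7] and [9]. We know of no earlier construction of the boundary for a general class of recursive objectives. On the other hand, we do not cover the jumps allowed in [13] or the non-Markov shocks allowed in [3], [12] and [21].

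Several ingredients are borrowed. Single crossing is the condition of Milgrom and Shannon [19], and Villeneuve [24] uses a single change of sign to obtain threshold stopping rules. Nonlinear stopping problems are solved through families of uncontrolled solutions in [6] and [18]. Functions of a process and its running maximum, and differential equations in that maximum, appear in [2] and [20]. Our function $\Gamma$ is a nonlinear form of the classical Riccati reduction.

## 2. THE MODEL

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. The benefits start at $x,y>0$ and satisfy

$$d\log X_t=\nu_0(\xi_t)dt+\sigma_0(\xi_t)\cdot dW_t,\qquad d\log Y_t=\nu_1(\xi_t)dt+\sigma_1(\xi_t)\cdot dW_t,\tag{1}$$

where $\xi_t=\log(Y_t/X_t)$.

**(H1)** The functions $\nu_i,\sigma_i$ are bounded and Lipschitz, and $k=|\sigma_1-\sigma_0|$ is bounded away from zero.

For $q\in\mathbb R$, put $\nu(\xi,q)=(1-q)\nu_0(\xi)+q\nu_1(\xi)$, and define $\sigma(\xi,q)$ in the same way.

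Given an initial fraction $\theta\in[0,1]$, a *policy* is an adapted, right-continuous, nondecreasing process $\theta_t$ with values in $[\theta,1]$. It produces the total benefit

$$C_t=X_t\exp\ell(\xi_t,\theta_t).\tag{2}$$

**(H2)** The function $\ell:\mathbb R\times[0,1]\to\mathbb R$ is continuous, and its difference quotients in $\xi$ lie in $[0,1]$. If $\theta<\theta'$ and $\ell(\xi,\theta')\ge\ell(\xi,\theta)$, then $\ell(\xi',\theta')>\ell(\xi',\theta)$ for all $\xi'>\xi$.

The condition on difference quotients says that $C$ is nondecreasing in $X$ and $Y$.

*Remark 2.1.* Hypothesis (H2) holds for $C=[\alpha_0(\theta)X^s+\alpha_1(\theta)Y^s]^{1/s}$ if $s>0$ and the $\alpha_i$ are continuous and nonnegative, with $\alpha_0$ strictly decreasing and $\alpha_1$ strictly increasing. In particular it holds for the *linear technology* of [22],

$$\ell(\xi,\theta)=\log(1-\theta+\theta e^\xi).\tag{3}$$

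Preferences are given by a scale-invariant recursive utility ([10], [23]). The logarithm $U$ of utility, measured in units of the benefit, satisfies

$$dU_t=-A(\log C_t-U_t,\Sigma_t)\,dt+\Sigma_t\cdot dW_t,\tag{4}$$

where $\Sigma$ is progressively measurable and locally square integrable along paths.

**(H3)** For each $N$ there are $L_N,r_N>0$ such that, for $-N\le a\le a'\le N$,

$$|A(a,\zeta)-A(a,\zeta')|\le L_N(1+|\zeta|+|\zeta'|)|\zeta-\zeta'|\quad\text{for all }\zeta,\zeta',$$
$$r_N(a'-a)\le A(a',\zeta)-A(a,\zeta)\le L_N(a'-a)\quad\text{for }|\zeta|\le N.$$

**(H4)** There are $a_0,\eta_0>0$ such that, for all $\xi$ and all $q\in[0,1]$,

$$\nu(\xi,q)+A(-a_0,\sigma(\xi,q))\le-\eta_0,\qquad \nu(\xi,q)+A(a_0,\sigma(\xi,q))\ge\eta_0 .$$

*Remark 2.2.* Hypothesis (H4) is the finiteness condition. With constant coefficients, it says that each stream $X^{1-q}Y^q$, $0\le q\le1$, has a finite positive utility proportional to the stream itself.

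We assume (H1)–(H4) throughout. On an infinite horizon, (4) can have spurious solutions (see [14]), so a growth condition is needed. Let

$$\bar\ell(\xi,\theta)=\max_{\theta\le\theta'\le1}\ell(\xi,\theta').$$

A *utility process* for a policy is a solution of (4) such that, for some constant $N$,

$$U_t\le\log X_t+\bar\ell(\xi_t,\theta_t)+N,\qquad t\ge0.\tag{5}$$

Thus utility may not exceed a fixed multiple of the largest flow that is still attainable.

**PROPOSITION 2.1.** *Every policy has a utility process.*

The proof is in Appendix A. The value function is

$$v(x,y,\theta)=\sup\{U_0:\ U\text{ is a utility process for some policy}\}.\tag{6}$$

*Remark 2.3.* We do not need uniqueness in (4). Our upper bound holds for every utility process of every policy. The optimal policy attains it with the only solution for which $U-\log C$ is bounded. For the additive criterion of [22], ordinary expected utility defines a utility process (see the proof of Corollary 5.1).

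## 3. A FIRST-ORDER FORM OF THE HJB EQUATION

Set

$$F(\xi,a,q)=\frac{2}{k(\xi)^2}\big[\nu(\xi,q)+A(a,\sigma(\xi,q))\big].$$

If $C_t=X_te^{\lambda(\xi_t)}$, Itô's formula shows that $\log X_t+w(\xi_t)$ solves (4) whenever

$$w''+F(\xi,\lambda-w,w')=0.\tag{7}$$

We call $\lambda$ the *flow*. A $C^2$ function is a *subsolution* if the left side of (7) is nonnegative, and a *supersolution* if it is nonpositive.

On bounded sets of $(a,q)$, the function $F$ is Lipschitz in $(a,q)$, and its slope in $a$ has a positive lower bound. For bounded $a$ we also have $|F|\le L(1+q^2)$. These bounds are uniform in $\xi$.

We will use the following barriers. By (H4), there are $\varepsilon,\eta>0$ such that $F(\xi,-a_0,q)\le-\eta$ and $F(\xi,a_0,q)\ge\eta$ for $q\in I=[-\varepsilon,1+\varepsilon]$. Fix a smooth, compactly supported probability density $\varphi$ with $(1+\varepsilon)\int|\varphi'|\le\eta$. Let $m$ be any function with difference quotients in $I$. Then $(m*\varphi)'\in I$, $|(m*\varphi)''|\le\eta$ and $|m*\varphi-m|\le K_0$, with $K_0$ independent of $m$. Put

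$$m^\pm=m*\varphi\pm(a_0+K_0),\qquad K=a_0+2K_0 .$$

Then

$$m-K\le m^-\le m-a_0,\qquad m+a_0\le m^+\le m+K.\tag{8}$$

For every $\kappa\ge0$, it follows that $m^++\kappa$ is a supersolution for each flow $\lambda\le m$, and $m^--\kappa$ is a subsolution for each flow $\lambda\ge m$.

The next two lemmas are proved in Appendix A.

**LEMMA 3.1.** *On an interval with right endpoint $b$, let $w_1$ be a subsolution for $\lambda_1$ and $w_2$ a supersolution for $\lambda_2$, where $\lambda_1\le\lambda_2$ are continuous.*

*(a) If $w_1(b)=w_2(b)$ and $w_1'(b)\le w_2'(b)$, then $w_1\ge w_2$.*

*(b) Suppose that the interval is $(-\infty,b]$, that $w_1-w_2$ is bounded above, and that for at least one $i$ both $w_i'$ and $\lambda_i-w_i$ are bounded. If $w_1(b)\le w_2(b)$, then $w_1\le w_2$.*

**LEMMA 3.2.** *For each $(b,\theta,h)$, equation (7) with flow $\ell(\cdot,\theta)$ has exactly one solution $w=w(\cdot\,;b,\theta,h)$ on $(-\infty,b]$ with $w(b)=h$ and $w-\ell(\cdot,\theta)$ bounded. Its translate $w(b+\cdot)$ depends continuously on $(b,\theta,h)$ in $C^1_{\rm loc}(-\infty,0]$. Define*

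$$\Gamma(b,\theta,h)=w'(b).$$

*If $|h-\ell(b,\theta)|\le N$, then $|w-\ell(\cdot,\theta)|\le K+N$, and $|w'|$ has a bound depending only on $N$. If also $h'\ge h$ and $|h'-\ell(b,\theta)|\le N$, then*

$$c_N(h'-h)\le\Gamma(b,\theta,h')-\Gamma(b,\theta,h)\le c_N^{-1}(h'-h)\tag{9}$$

*for a constant $c_N>0$.*

By uniqueness,

$$w'(\xi)=\Gamma(\xi,\theta,w(\xi)).\tag{10}$$

This holds for $\xi\le b$, and also for a local continuation of $w$ to the right of $b$.

To interpret $\Gamma$, suppose that the fraction is held fixed while $\xi_t<b$ and that the value at $b$ is $h$. A smaller slope at $b$ means a larger value just below $b$, so the planner should minimize $\Gamma$. Single crossing enters through the following lemma.

**LEMMA 3.3.** *Let $\theta<\theta'$, $w=w(\cdot\,;b,\theta,h)$ and $\tilde w=w(\cdot\,;b,\theta',h)$.*

*(i) If $\Gamma(b,\theta',h)\le\Gamma(b,\theta,h)$, then $\ell(b,\theta')>\ell(b,\theta)$.*

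*(ii) If $\Gamma(b,\theta,h)\le\Gamma(b,\theta',h)$, then $\tilde w\le w$ on $(-\infty,b]$.*

*Proof:* (i) Otherwise (H2) gives $\ell(\xi,\theta')<\ell(\xi,\theta)$ for all $\xi<b$. Lemma 3.1(b) then gives $\tilde w\le w$, and Lemma 3.1(a) gives $\tilde w\ge w$. But $F$ is strictly increasing in $a$, so one function cannot solve (7) for two different flows.

(ii) Let $b_0=\inf\{\xi\le b:\ell(\xi,\theta')\ge\ell(\xi,\theta)\}$, with $b_0=b$ if the set is empty. On $(b_0,b]$ the flow of $\theta'$ is the larger one, so $w\ge\tilde w$ there by Lemma 3.1(a). If $b_0$ is finite, then $w(b_0)\ge\tilde w(b_0)$ and the flow of $\theta$ is the larger one on $(-\infty,b_0]$. Lemma 3.1(b) completes the proof. ∎

For fixed $\theta$, consider the equation

$$H'(\xi)=\min_{\theta\le\theta'\le1}\Gamma(\xi,\theta',H(\xi)).\tag{11}$$

We call a solution *normal* if $H-\bar\ell(\cdot,\theta)$ is bounded on its domain.

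**THEOREM 3.1.** *For each $\theta$, equation (11) has a unique normal solution $u(\cdot,\theta)$ on $\mathbb R$. Every normal solution on a half-line $[b,\infty)$ is its restriction. Let $\psi(\xi,\theta)$ be the largest minimizer in (11) along this solution. Then:*

*(i) $u$ is nonincreasing in $\theta$.*

*(ii) $\psi(\cdot,\theta)$ is nondecreasing and right-continuous, $u_\xi(\cdot,\theta)$ is Lipschitz, and for almost every $\xi$,*

$$u_{\xi\xi}+F\big(\xi,\ell(\xi,\psi(\xi,\theta))-u,u_\xi\big)=0.\tag{12}$$

*(iii) The functions $u-\bar\ell$, $u-\ell(\xi,\psi)$, $u_\xi$ and $u_{\xi\xi}$ are bounded uniformly in $(\xi,\theta)$.*

*(iv) If $\theta_1=\psi(b,\theta)$, then $\psi(\xi,\theta_1)=\psi(\max\{\xi,b\},\theta)$. The function $u(\cdot,\theta_1)$ equals $u(\cdot,\theta)$ on $[b,\infty)$ and $w(\cdot\,;b,\theta_1,u(b,\theta))$ on $(-\infty,b]$.*

*Proof:* Write $G(\xi,H)$ for the right side of (11). By Lemma 3.2 it is continuous, and locally Lipschitz in $H$.

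*Step 1: existence.* Let $B=\bar\ell(\cdot,\theta)^+$ and $B_{\theta'}=\ell(\cdot,\theta')^-$ for $\theta'\in[\theta,1]$. Lemma 3.1(b) gives

$$w(\cdot\,;b,\theta',B(b))\le B,\qquad w(\cdot\,;b,\theta',B_{\theta'}(b))\ge B_{\theta'}.$$

Comparing derivatives at $b$, we obtain $B'\le G(\cdot,B)$ and $B_{\theta'}'\ge G(\cdot,B_{\theta'})$.

Solve (11) backward from $H(n)=\bar\ell(n,\theta)$. By comparison for scalar equations, the solution stays below $B$ and above every $B_{\theta'}$. It therefore exists on $(-\infty,n]$ and satisfies $|H-\bar\ell(\cdot,\theta)|\le K$. As $n\to\infty$, a subsequence converges locally uniformly to a solution on $\mathbb R$ with the same bound.

*Step 2: a bound on the chosen flow.* Put $l=\bar\ell(b,\theta)$. Suppose that $|h-l|\le N$ and that $\theta_1$ minimizes $\Gamma(b,\cdot,h)$ on $[\theta,1]$. We claim that

$$0\le l-\ell(b,\theta_1)\le N',\tag{13}$$

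where $N'$ depends only on $N$.

Choose $\theta_2\in[\theta,1]$ with $\ell(b,\theta_2)=l$. By Lemma 3.3(i), $\theta_1\le\theta_2$, and we may assume $\theta_1<\theta_2$. Write $w_i=w(\cdot\,;b,\theta_i,h)$ and

$$m(\xi)=\max\{\ell(\xi,\theta_1),\ h-(1+\varepsilon)(b-\xi)\}.$$

Lemmas 3.3(ii) and 3.1(b) give $w_2\le w_1\le m^+$. Evaluating at $b-s$ and using Lemma 3.2, we get

$$l-s-K-N\le K+\max\{\ell(b,\theta_1),\ l+N-(1+\varepsilon)s\}.$$

Fix $s$ with $\varepsilon s>2K+2N$. The second entry of the maximum is then too small to satisfy the inequality. Hence (13) holds with $N'=s+2K+N$.

*Step 3: comparison.* Let $\theta_1\le\theta_2$. Let $H_i$ solve (11) for $\theta_i$ on $[b,\infty)$, with $|H_i-\bar\ell(\cdot,\theta_i)|\le N$. Wherever $H_2>H_1$, both functions lie within $N$ of $\bar\ell(\cdot,\theta_2)$. At such a point take a minimizer $\theta'$ for $H_2$. It is also feasible for $H_1$, so (13) and (9) give

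$$(H_2-H_1)'\ge\Gamma(\xi,\theta',H_2)-\Gamma(\xi,\theta',H_1)\ge c_{N+N'}(H_2-H_1).$$

A positive difference would thus grow exponentially, although it cannot exceed $2N$. Hence $H_2\le H_1$. This proves both uniqueness statements and (i).

*Step 4: monotonicity of $\psi$.* Suppose that $H$ is $C^1$ and that $H'(b)=\Gamma(b,\theta',H(b))$ at a point $b$. Then $w=w(\cdot\,;b,\theta',H(b))$ is tangent to $H$ at $b$. By (9) and (10), $\Gamma(\xi,\theta',H(\xi))=w'(\xi)+o(\xi-b)$. Therefore

$$\frac{d}{d\xi}\Gamma(\xi,\theta',H(\xi))\Big|_{\xi=b}=-F\big(b,\ell(b,\theta')-H(b),H'(b)\big).\tag{14}$$

Among several minimizers at $b$, Lemma 3.3(i) shows that this derivative is strictly decreasing in $\theta'$.

Fix a compact interval $J$. In (11), replace $[\theta,1]$ by finite grids whose mesh tends to zero. Let $H_n$ solve the resulting equation and agree with $u(\cdot,\theta)$ at the right endpoint of $J$. By continuous dependence, $H_n$ exists on $J$ for large $n$ and converges to $u(\cdot,\theta)$ in $C^1(J)$.

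Let $\psi_n$ be the largest minimizer on the grid. At an interior point $b$, let $\theta^-$ and $\theta^+$ be the smallest and largest grid minimizers. Grid points that do not minimize at $b$ do not minimize nearby. By (14), the unique minimizer is $\theta^-$ just to the left of $b$ and $\theta^+$ just to the right. Thus $\psi_n$ is a nondecreasing step function in the interior of $J$. Away from its jumps, (14) gives

$$H_n''=-F(\xi,\ell(\xi,\psi_n)-H_n,H_n').$$

By Helly's theorem, a subsequence of $\psi_n$ converges pointwise to a nondecreasing function $\chi$. Each $\chi(\xi)$ is a minimizer in (11). Passing to the limit in the integrated equation, we find that $u_\xi$ is a primitive of $-F(\xi,\ell(\xi,\chi)-u,u_\xi)$.

By continuity, $\chi(b+)$ is a minimizer at $b$. The right derivative of $u_\xi$ at $b$ is the expression (14) for this minimizer. If $\psi(b,\theta)>\chi(b+)$, then (14) would give

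$$\Gamma(\xi,\psi(b,\theta),u(\xi,\theta))<u_\xi(\xi,\theta)$$

just to the right of $b$, contradicting (11). Hence $\psi(b,\theta)=\chi(b+)$.

Since $J$ is arbitrary, this proves monotonicity, right-continuity and (12). The bounds in (iii) follow in turn from Step 1, Step 2, Lemma 3.2 and (12). The last of them completes (ii).

*Step 5: proof of (iv).* On $[b,\infty)$ we have $\psi(\xi,\theta)\ge\theta_1$, so $u(\cdot,\theta)$ solves (11) for $\theta_1$ there. It is normal for $\theta_1$ by (iii), because

$$\ell(\xi,\psi(\xi,\theta))\le\bar\ell(\xi,\theta_1)\le\bar\ell(\xi,\theta).$$

Uniqueness gives the assertions on $[b,\infty)$. For $\xi\le b$ we have $\theta_1\le\psi(\xi,\theta_1)\le\psi(b,\theta_1)=\theta_1$. Thus $u(\cdot,\theta_1)$ solves (10) for $\theta_1$ on $(-\infty,b]$, and uniqueness for that equation finishes the proof. ∎

## 4. THE CASE OF EPSTEIN–ZIN UTILITY

Let $\beta>0$ be the discount rate, $R$ the relative risk aversion, and $S$ the reciprocal of the elasticity of intertemporal substitution. The Epstein–Zin aggregator is

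$$A(a,\zeta)=f(e^a)+\frac{1-R}{2}|\zeta|^2,\qquad f(t)=\beta\,\frac{t^{1-S}-1}{1-S},\tag{15}$$

with $f(t)=\beta\log t$ if $S=1$. It satisfies (H3) for all real $R$ and $S$. With constant coefficients, (H4) is equivalent to

$$\beta>\max_{0\le q\le1}(1-S)\,n(q),\qquad\text{where } n(q)=\nu(q)+\frac{1-R}{2}|\sigma(q)|^2 .\tag{16}$$

### 4.1. The exercise boundary for additive utility

Suppose that the coefficients are constant and $R=S=1-p$, with $p\ne0$. Since $p\,n(q)$ is convex, (16) reduces to

$$\beta>p\nu_i+\tfrac12p^2|\sigma_i|^2,\qquad i=0,1.\tag{17}$$

This says exactly that $X$ and $Y$ have finite expected utility. The polynomial

$$\tfrac12k^2\rho^2+[\nu_1-\nu_0+p\,\sigma_0\cdot(\sigma_1-\sigma_0)]\rho+p\nu_0+\tfrac12p^2|\sigma_0|^2-\beta$$

is then negative at $0$ and at $p$. Its roots therefore satisfy $\rho_2<\min\{0,p\}$ and $\rho_1>\max\{0,p\}$.

For $P=e^{pw}$, equation (7) becomes

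$$\Big(\frac d{d\xi}-\rho_2\Big)\Big(\frac d{d\xi}-\rho_1\Big)P=-\frac{2\beta}{k^2}e^{p\ell}.$$

By Lemma 3.2, $P$ and $P'$ are $O(1+e^{p\xi})$ at $-\infty$. One integration gives

$$\Gamma(b,\theta,h)=\frac{\rho_1}{p}-\frac{2\beta}{k^2}e^{-ph}\,\Pi(b,\theta),\qquad \Pi(b,\theta)=\int_0^\infty e^{\rho_2s}\,\frac{e^{p\ell(b-s,\theta)}}{p}\,ds.\tag{18}$$

Hence $\psi(\xi,\theta)$ is the largest maximizer of $\Pi(\xi,\cdot)$ on $[\theta,1]$. Equation (11) is linear in $e^{pu}$, and its normal solution is

$$\frac{e^{pu(\xi,\theta)}}{\beta p}=\frac{2}{k^2}\int_0^\infty e^{-\rho_1s}\max_{\theta\le\theta'\le1}\Pi(\xi+s,\theta')\,ds.\tag{19}$$

For the linear technology, the condition $\Pi_\theta=0$ reads

$$\int_0^{e^\xi}(z-1)(1-\theta+\theta z)^{p-1}z^{-\rho_2-1}dz=0.$$

This is the boundary equation of [22], and it is analogous to the equation of [13, Theorem 3.3]. Formulas (18) and (19) also apply when this first-order condition does not identify the maximum.

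### 4.2. Properties of the exercise boundary

In this subsection the technology is (3). The first property does not use (15). It shows that the quasi-option effect is present for all the preferences and dynamics of Section 2.

**PROPERTY 4.1.** *There is $\underline z>1$ such that $\psi(\xi,\theta)=\theta$ for all $\theta$ whenever $e^\xi\le\underline z$.*

*Proof:* For $\xi\le0$ this follows from Lemma 3.3(i). Suppose that $0<b\le1$ and $\theta'=\psi(b,\theta)>\theta$. Take $w,\tilde w$ as in Lemma 3.3, with $h=u(b,\theta)$, and put $\delta=w-\tilde w$. Then $\delta(b)=0$, $\delta'(b)\ge0$, and on $[-1,b]$,

$$\delta''=r\delta-\mu\delta'+(\theta'-\theta)\,\alpha\,\xi .$$

Here $\mu$ is a bounded function, and $r,\alpha$ are functions lying between positive constants. The bounds do not depend on $b,\theta,\theta'$.

Solve backward from $b$ by variation of constants. Consider the homogeneous solution with $(\delta,-\delta')=(0,1)$ at a point $\xi\in[-1,b]$. Its two components at $-1$ are nonnegative and bounded, and they are bounded away from zero if $\xi\ge-1/2$. Hence $\delta(-1)$ and $-\delta'(-1)$ are both at most $(\theta'-\theta)(c_1b-c_2)$, with fixed $c_1,c_2>0$.

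If $b<c_2/c_1$, we obtain $w(-1)<\tilde w(-1)$ and $w'(-1)>\tilde w'(-1)$. However, (9), (10) and Lemma 3.3(i) then give

$$w'(-1)<\Gamma(-1,\theta,\tilde w(-1))<\Gamma(-1,\theta',\tilde w(-1))=\tilde w'(-1),$$

a contradiction. ∎

**PROPERTY 4.2.** *Let $A$ be given by (15), with $R,S\ge0$ and $R+S>0$. Then $\psi_0=\psi(\cdot,0)$ is continuous, $\psi(\xi,\theta)=\max\{\theta,\psi_0(\xi)\}$, and $u(\cdot,\theta)$ is $C^2$.*

*Proof:* With $g=e^w$ and $c=1-\theta+\theta e^\xi$, equation (7) becomes

$$\tfrac12k^2g''+g\,Q(\xi,g'/g)+g\,f(c/g)=0,$$

where $Q(\xi,\cdot)$ is a quadratic with second derivative $-Rk^2$. The last two terms are concave in $(c,g,g')$.

Fix $b>0$, $h$ and $\theta_1\ne\theta_2$, with corresponding solutions $g_1,g_2$. Let $w$ be the solution for $(\theta_1+\theta_2)/2$. By concavity, $\hat w=\log((g_1+g_2)/2)$ is a subsolution for the same flow, so $\hat w\le w$ by Lemma 3.1(b).

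If $\hat w'(b)\le w'(b)$, Lemma 3.1(a) forces $\hat w=w$. Both concavity inequalities are then equalities. If $S>0$, this gives $c_1/g_1=c_2/g_2$, which is false at $b$. If $R>0$, it gives $g_1'/g_1=g_2'/g_2$, hence $g_1=g_2$ and $c_1=c_2$, which is again false. Therefore $w'(b)<\hat w'(b)$, and the continuous function $\Gamma(b,\cdot,h)$ is strictly convex.

The minimizer in (11) is thus unique for $\xi>0$. For $\xi\le0$ it is unique by Lemma 3.3(i). It is therefore continuous in $\xi$, and (12) gives $u(\cdot,\theta)\in C^2$.

If $\psi_0(b)\ge\theta$, then $u(\cdot,0)$ solves (11) for $\theta$ on $[b,\infty)$. If $\psi(b,\theta)>\theta$, convexity shows that $u(\cdot,\theta)$ solves (11) for $0$ on $[b,\infty)$. Since $\bar\ell(\xi,\cdot)=\xi$ for $\xi\ge0$, these solutions are normal. In either case uniqueness gives $\psi(b,\theta)=\psi_0(b)$. In the remaining case, $\psi(b,\theta)=\theta>\psi_0(b)$. ∎

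*Remark 4.1.* Without concavity, one curve may not describe all initial fractions. For additive utility with $p>1$, the function $\Pi$ is strictly convex in $\theta$, so conversion takes place all at once. At the threshold for $\theta=0$ we have $\Pi(\xi,1)=\Pi(\xi,0)>\Pi(\xi,\theta)$ for $0<\theta<1$. A partly developed environment therefore has a strictly lower threshold.

**PROPERTY 4.3.** *Let the coefficients be constant, and assume (15) and (16) with $R,S\ge0$. Put $\hat\beta=\beta-(1-S)n(1)$, and let $\gamma$ be the positive root of*

$$\tfrac12k^2\gamma^2-n'(1)\gamma-\hat\beta=0.$$

*For every $\theta<1$, we have $\psi(\xi,\theta)=1$ if and only if $\gamma>1$ and $e^\xi\ge\gamma/(\gamma-1)$.*

*Proof:* We have $u(\xi,1)=\xi+\kappa$, where $f(e^{-\kappa})+n(1)=0$. In particular $\Gamma(b,1,b+\kappa)=1$.

Substitute $w=\xi+\kappa+\log P$ and $\lambda=\xi+\log T$ in (7). After multiplication by $k^2P/2$, its left side is

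$$\mathcal L(P-1)+\hat\beta(T-1)-\mathcal Q,\tag{20}$$

where

$$\mathcal Lg=\tfrac12k^2g''+n'(1)g'-\hat\beta g,\qquad \mathcal Q=\frac{Rk^2(P')^2}{2P}+\hat\beta P\Big[\frac TP-1-\frac{f(T/P)}{\beta}\Big]\ge0 .$$

If $\rho$ is the positive characteristic root of $\mathcal L$, then

$$e^{\gamma\xi}\mathcal Lg=\tfrac12k^2\big[e^{\gamma\xi}(g'-\rho g)\big]'.\tag{21}$$

Suppose first that $\gamma>1$ and $e^b\ge\gamma/(\gamma-1)$. Take $w=w(\cdot\,;b,\theta',b+\kappa)$, so that $T-1=(1-\theta')(e^{-\xi}-1)$. By Lemma 3.2, $P$ and $P'$ are $O(e^{-\xi})$ at $-\infty$. Integrating (21) gives

$$\tfrac12k^2e^{\gamma b}P'(b)\ge\hat\beta(1-\theta')\int_{-\infty}^be^{\gamma\xi}(1-e^{-\xi})\,d\xi\ge0 .$$

Thus $\Gamma(b,\theta',b+\kappa)=1+P'(b)\ge1$ for all $\theta'$. It follows that $\xi+\kappa$ is a normal solution of (11) on $\{e^\xi\ge\gamma/(\gamma-1)\}$, and that $\psi=1$ there.

In all other cases $\int_{-\infty}^be^{\gamma\xi}(e^{-\xi}-1)d\xi\in(0,\infty]$. Choose $N$ and $\epsilon>0$ so that $j=\min\{e^{-\xi},N\}-1$ satisfies $\int_{-\infty}^be^{\gamma\xi}(j-\epsilon)d\xi>0$. Let $g$ solve $\mathcal Lg=-\hat\beta(j-\epsilon)$ on $(-\infty,b]$, with $g(b)=0$ and $g,g'$ bounded. By (21), $g'(b)<0$.

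For $P=1+sg$ and $T=1+sj$, expression (20) equals $s\hat\beta\epsilon-O(s^2)$, uniformly in $\xi$. For small $s>0$ we therefore have a subsolution whose flow is at most $\ell(\cdot,1-s)$. Lemma 3.1(b) yields

$$\Gamma(b,1-s,b+\kappa)\le1+sg'(b)<1.$$

If $\psi(b,\theta)=1$, Theorem 3.1(iv) would give $u(b,\theta)=b+\kappa$. The last inequality would then contradict the fact that $1$ is a minimizer. ∎

*Remark 4.2.* Suppose in addition that $X$ and $Y$ are independent martingales with common volatility $\sigma$. Then $\gamma>1$ exactly when

$$R(1+S)\sigma^2<2\beta .$$

If this inequality fails, the policy leaves part of the environment undeveloped at every date. Risk aversion and aversion to intertemporal substitution enter the criterion separately.

*Remark 4.3.* Jumps can destroy monotonicity. Take additive utility with $R>1$ and initial fraction $0$. Let $X\equiv1$, and let $Y$ equal $z>2$ until an exponential time of rate $\beta$, and $0$ afterwards. Before the jump, the optimal fraction maximizes $[(1-\theta+\theta z)^{1-R}+(1-\theta)^{1-R}]/(1-R)$. Hence

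$$\frac{\theta}{1-\theta}=\frac{(z-1)^{1/R}-1}{z},$$

which is positive but tends to zero as $z\to\infty$.

## 5. THE VERIFICATION THEOREM AND CONCLUSION

We can now state the main result. It and its corollary are proved in Appendix B.

**THEOREM 5.1.** *Assume (H1)–(H4), and let $u$ and $\psi$ be given by Theorem 3.1. For all $x,y>0$ and $\theta\in[0,1]$:*

*(i) The value function (6) is*

$$v(x,y,\theta)=\log x+u(\log(y/x),\theta).$$

*(ii) The policy*

$$\theta_t^*=\psi\Big(\max_{s\le t}\log\frac{Y_s}{X_s},\ \theta\Big)\tag{22}$$

*is optimal, and $U_t^*=\log X_t+u(\xi_t,\theta_t^*)$ is a utility process for it that attains the value.*

*(iii) $U^*$ is the only solution of (4) for this policy whose difference from $\log C^*$ is bounded.*

**COROLLARY 5.1.** *Let the coefficients be constant with $k>0$, let $\beta>0$ and $p\ne0$, and assume (H2) and (17). Let $\psi(\xi,\theta)$ be the largest maximizer of $\Pi(\xi,\cdot)$ on $[\theta,1]$. Then (22) maximizes $E\int_0^\infty e^{-\beta t}C_t^p/p\;dt$, and the maximum is $x^p$ times the right side of (19).*

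The main theorem of [22] is the case of the linear technology with $0<p<1$. The discount condition (37) of that paper implies (17). By Property 4.2, policy (22) is then $\max\{\theta,\sup_{s\le t}\psi_0(\xi_s)\}$. (The minimum in the policy formula of [22] should be read as a maximum.)

Under (H1)–(H4), therefore, development after time zero is needed only when the benefit ratio sets a record, and the scalar equation (11) determines its amount. Additivity makes that equation explicit. For the linear technology, concavity of Epstein–Zin preferences as in Property 4.2 makes the boundary a single continuous curve. Neither additivity nor concavity is needed for the optimality of (22).

## APPENDIX A

### Comparison and Existence Results

*Proof of Lemma 3.1:* Put $\delta=w_1-w_2$. For either $i$,

$$\delta''\ge F(\xi,\lambda_i-w_2,w_2')-F(\xi,\lambda_i-w_1,w_1').\tag{A.1}$$

(a) On a compact interval, the right side equals $r\delta-\mu\delta'$, with $r\ge0$ and $\mu$ bounded. In the variable $s=b-\xi$ we have $\ddot\delta\ge r\delta+\mu\dot\delta$, $\delta(0)=0$ and $\dot\delta(0)\ge0$. Use the integrating factor $\exp(-\int\mu)$ and integrate twice. This shows that $\delta_-=\max\{-\delta,0\}$ satisfies $\delta_-(s)\le c\int_0^s\delta_-$. By Gronwall's inequality, $\delta\ge0$.

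(b) Suppose that $\sup\delta>0$. For small $\epsilon>0$, the function $\delta-\epsilon\sqrt{1+(b-\xi)^2}$ has a maximum at some $\xi_\epsilon<b$. At that point $|\delta'|\le\epsilon$ and $\delta''\le\epsilon$, and $\delta(\xi_\epsilon)\to\sup\delta$ as $\epsilon\to0$.

For the index $i$ in the hypothesis, the last two arguments of $F$ in (A.1) stay bounded at these points. Hence $\epsilon\ge r\delta(\xi_\epsilon)-L\epsilon$, with fixed $r,L>0$. This is impossible for small $\epsilon$. ∎

*Proof of Lemma 3.2:* We use Nagumo's theorem (see [8]). Suppose that a subsolution lies below a supersolution on a compact interval, and that the nonlinearity is continuous and $O(1+q^2)$ between them. Then, for any boundary values between them, the Dirichlet problem has a solution between them.

Let $m=\ell(\cdot,\theta)$ and $|h-m(b)|\le N$. Apply the theorem on $[b-n,b]$, with barriers $m^--N$ and $m^++N$ and boundary values $m(b-n)$ and $h$. The solutions satisfy $|w-m|\le K+N$. Their oscillation on a unit interval is therefore at most $N_1=1+2(K+N)$.

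Each unit interval contains a point where $|w'|\le N_1$. Between any other point of the interval and the nearest such point, $w'$ has constant sign. Also $|w''|\le L(1+w'^2)$, so the derivative of $\log(1+w'^2)$ is at most $2L|w'|$ in absolute value. Consequently

$$\log(1+w'^2)\le\log(1+N_1^2)+2LN_1 .$$

The Arzelà–Ascoli theorem now gives a solution on $(-\infty,b]$ with the stated bounds. It is unique by Lemma 3.1(b). The same bounds, together with uniqueness, give continuous dependence on $(b,\theta,h)$.

To prove (9), let $w,\tilde w$ correspond to $h,h'$, and put $\kappa=h'-h\le2N$. For $0<c\le1$, inserting $w+\kappa e^{c(\xi-b)}$ in (7) gives at most

$$(c^2+Lc-r)\kappa e^{c(\xi-b)},$$

where $L,r>0$ depend only on $N$. For small $c$ this is nonpositive. By Lemma 3.1(b), $\delta=\tilde w-w$ satisfies $0\le\delta\le\kappa e^{c(\xi-b)}$. Since $\delta(b)=\kappa$, we get $\delta'(b)\ge c\kappa$.

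Finally, $|\delta'|\le\kappa$ at some point of $[b-1,b]$, and $|\delta''|\le L(\kappa+|\delta'|)$. Gronwall's inequality gives the upper bound in (9). ∎

*Proof of Proposition 2.1:* We use the localization method of Briand and Hu [5] and three standard facts about backward equations on a bounded horizon. Let the driver be continuous in $(U,\Sigma)$ and bounded in absolute value by $L(1+|\Sigma|^2)$. Then:

- Every bounded terminal value admits a bounded solution [17].
- A monotone, uniformly bounded sequence of solutions converges to a solution ([17], [5]).
- The martingale part of a bounded solution is BMO, and the stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale (see [15] for the latter).

Let $m=\min_\theta\ell(\cdot,\theta)$. By Itô's formula and (8), $B_t=\log X_t+m^-(\xi_t)$ is a subsolution of (4), in the sense that its drift is at least the one prescribed there. For fixed $s$, the process

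$$B^s_t=\log X_t+\bar\ell(\cdot,\theta_s)^+(\xi_t),\qquad t\ge s,$$

is a supersolution. Both statements remain true if the first argument of $A$ is truncated to $[-N,N]$, with $N\ge a_0$.

Let $\tau_n=n\wedge\inf\{t:|\log X_t|+|\xi_t|\ge n\}$. Let $U^n$ be a bounded solution of the truncated equation on $[0,\tau_n]$, with terminal value $B_{\tau_n}$.

Comparison holds among these processes. Indeed, let $D$ be a subsolution minus a supersolution, with volatilities $\Sigma$ and $\Sigma'$. On $\{D>0\}$, its drift is at least $-L(1+|\Sigma|+|\Sigma'|)|\Sigma-\Sigma'|$. A change of measure with a BMO kernel therefore makes $\max\{D,0\}$ a bounded submartingale.

It follows that $B_s\le U^n_s\le B_s^s$ for $s\le\tau_n$. These bounds do not involve $N$, so the truncation is inactive when $N=N(n)$ is large. Comparison also gives $U^n\le U^{n+1}$ on $[0,\tau_n]$. The increasing limit solves (4) on every $[0,\tau_j]$, and it satisfies (5) with constant $K$. ∎

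## APPENDIX B

### Proof of the Verification Theorem

Let $\vartheta$ be a piecewise constant policy with finitely many jumps on bounded time intervals. Put

$$V_t=\log X_t+u(\xi_t,\vartheta_t),$$
$$a_t=\ell(\xi_t,\psi(\xi_t,\vartheta_t))-u(\xi_t,\vartheta_t),\qquad \Sigma^V_t=\sigma(\xi_t,u_\xi(\xi_t,\vartheta_t)).$$

Itô's formula applies between jumps, because $u_\xi$ is Lipschitz in $\xi$ and $\xi_t$ is nondegenerate. By (12),

$$dV_t=-A(a_t,\Sigma_t^V)\,dt+\Sigma_t^V\cdot dW_t-dJ_t,\tag{B.1}$$

where $J$ collects the jumps. By Theorem 3.1(i), $J$ is nondecreasing. By Theorem 3.1(iii), $a$ and $\Sigma^V$ have bounds that do not depend on $\vartheta$.

*The upper bound.* Let $U$ be a utility process for an arbitrary policy $\theta_t$. Apply (B.1) to

$$\vartheta_t=\theta+\lfloor n(\theta_t-\theta)\rfloor/n.$$

Since $\vartheta_t\le\theta_t$, condition (5) and Theorem 3.1(iii) give $U-V\le N$, with $N>0$ independent of $n$.

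Fix $T$ and $m>|\xi_0|$, and let $\tau=T\wedge\inf\{t:|\xi_t|\ge m\}$. By uniform continuity and Lemma 3.3(i), there are constants $\omega_n\downarrow0$ such that, on $[0,\tau]$,

$$\ell(\xi_t,\theta_t)\le\ell(\xi_t,\vartheta_t)+\omega_n\le\ell(\xi_t,\psi(\xi_t,\vartheta_t))+\omega_n .$$

Set $D=U-V-\omega_n$ and $\Delta=\Sigma-\Sigma^V$. Then $\log C-U\le a-D$. On $\{D>0\}$, (H3) shows that the drift of $D$ is at least

$$A(a,\Sigma^V)-A(a-D,\Sigma)\ge rD-L|\Delta|-L|\Delta|^2,\tag{B.2}$$

where $r,L>0$ do not depend on $n$, $m$ or $T$. The jumps of $D$ are nonnegative.

Let $\mathbf Q$ be the measure on $[0,T]$ under which $W$ has the bounded drift $L\Delta/|\Delta|$, with $0/0=0$. This change of measure cancels the term $-L|\Delta|$. Put

$$\Phi=\max\{e^{2LD}-1,0\}.$$

In the Itô–Tanaka formula for $\Phi$, the second-order term cancels $-L|\Delta|^2$. The jump and local time terms are nonnegative. Since $se^s\ge e^s-1$, the process $e^{-rt}\Phi_t$ is a bounded $\mathbf Q$-submartingale up to $\tau$. Therefore

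$$\Phi_0\le e^{2LN}\big(e^{-rT}+\mathbf Q(\tau<T)\big).$$

Under $\mathbf Q$, the drift and volatility of $\xi$ are bounded uniformly in $n$ and $m$. Thus $\mathbf Q(\tau<T)\to0$ as $m\to\infty$, uniformly in $n$. Also $D_0\ge U_0-\log x-u(\xi_0,\theta)-\omega_n$. Letting $n$, $m$ and $T$ tend to infinity in that order, we obtain

$$U_0\le\log x+u(\xi_0,\theta).\tag{B.3}$$

*Attainment.* Let $M_t=\max_{s\le t}\xi_s$. By Theorem 3.1(ii), $\theta_t^*=\psi(M_t,\theta)$ is a policy. Put $b_j=\xi_0+j/n$, and define

$$\vartheta_t=\psi(b_{j+1},\theta)\quad\text{when }b_j\le M_t<b_{j+1}.$$

Theorem 3.1(iv) gives $\psi(\xi_t,\vartheta_t)=\vartheta_t$. Hence (B.1) holds with $a_t=\ell(\xi_t,\vartheta_t)-u(\xi_t,\vartheta_t)$.

When $M$ first reaches $b_j$, with $j\ge1$, we have $\xi=b_j$. The jump of $J$ at that time is

$$u(b_j,\theta)-u(b_j,\psi(b_{j+1},\theta)).$$

The two functions of $\xi$ in this difference agree on $[b_{j+1},\infty)$, and their first derivatives are uniformly Lipschitz. The jump is therefore at most $c/n^2$. Summing the jumps gives

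$$0\le J_t\le c(M_t-\xi_0)/n .$$

As $n\to\infty$, right-continuity of $\psi$ gives $\vartheta_t\to\theta_t^*$. By Theorem 3.1(iv) and the continuous dependence in Lemma 3.2, the values of $u$ and $u_\xi$ at $(\xi_t,\vartheta_t)$ converge to their values at $(\xi_t,\theta_t^*)$. The same facts show that $U^*$ is right-continuous.

The integrands in (B.1) are uniformly bounded, so both integrals converge in $L^2$. Hence $U^*$ solves (4) for $\theta^*$. By Theorem 3.1(iii) and (iv), it satisfies (5), the difference $U^*-\log C^*$ is bounded, and $U_0^*=\log x+u(\xi_0,\theta)$. Together with (B.3), this proves (i) and (ii).

*Proof of (iii).* Let $U$ be another solution for $\theta^*$ with $U-\log C^*$ bounded. Each of the processes $D=\pm(U-U^*)$ is bounded. Since $U^*$ has bounded volatility, the drift of $D$ on $\{D>0\}$ is at least the right side of (B.2), with $\Delta$ the volatility of $D$. The submartingale argument on $[t,T]$, which now needs no stopping, gives $\Phi_t\le c\,e^{-r(T-t)}$. Letting $T\to\infty$ gives $U=U^*$. ∎

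*Proof of Corollary 5.1:* By (H2), $C^p\le c(X^p+Y^p)$ for every policy. In view of (17), the formula

$$e^{p\tilde U_t}=\beta\,E\Big[\int_t^\infty e^{-\beta(s-t)}C_s^p\,ds\ \Big|\ \mathcal F_t\Big]$$

defines a finite process. By martingale representation and Itô's formula, $\tilde U$ solves (4) for the aggregator (15) with $R=S=1-p$.

For $s\ge t$, (H2) also gives

$$C_s\le X_te^{\bar\ell(\xi_t,\theta_t)}\max\{X_s/X_t,\ Y_s/Y_t\}.$$

The log benefits have stationary independent increments, so $\tilde U$ satisfies (5). Hence (B.3) applies to $\tilde U_0$.

For $\theta^*$, the process

$$e^{-\beta t+pU_t^*}+\beta\int_0^te^{-\beta s}(C_s^*)^p\,ds$$

is a martingale, because $U^*$ has bounded volatility and $e^{pU^*}\le c(X^p+Y^p)$. By (17), the expectation of its first term tends to zero. Thus $\tilde U_0=U_0^*$ for this policy.

Expected utility equals $e^{p\tilde U_0}/(\beta p)$, which is increasing in $\tilde U_0$. The result follows from (18) and (19). ∎
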